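# Minimum-Time Two-Phase Reach-Avoid Problems on Decoupled Finite Systems with Parking: Factor 3/2 Is Achievable and Any Smaller Constant Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber and Knoll solve a quantitative two-phase reach-avoid problem optimally through two reach-avoid problems on the full state space. We determine how much of this optimality survives if the effort must be polynomial in the number of subsystems. The setting is worst-case minimum time on a product of finite, fully decoupled systems, with product targets in which every subsystem can hold its state. One phase is then solved exactly, subsystem by subsystem. For two phases, we achieve the factor $3/2$ in polynomial time and prove that every smaller constant is PSPACE-hard. For each fixed number of three or more phases, the factor $2+\varepsilon$ is achievable and $2-\varepsilon$ is PSPACE-hard. The threshold $3/2$ also has an unconditional form: two product sets per time step certify this factor, whereas a smaller constant can require exponentially many. The lower bounds carry over to sampled integrators with hard state-input constraints.

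## I. Introduction

Abstraction-based synthesis [1] and Symbolic Optimal Control [2] provide feedback controllers with guaranteed worst-case cost for disturbed nonlinear plants. Their main limitation is the size of the state space, which grows exponentially with the number of components of the plant. The usual remedy is to compute on the components separately [3], [4].

Weber and Knoll [5] extended Symbolic Optimal Control to missions with two successive targets. They showed that an optimal controller results if the value function of the second phase serves as terminal cost of the first. This principle has since been used for routing [6], and a two-player decomposition of sequential tasks has been proved in Hamilton-Jacobi reachability [7]. These results split the *mission* into phases, but each phase is still solved on the whole plant.

In this work, we ask whether the *plant* can be split as well. We consider a very favourable case. The subsystems share no states, inputs, disturbances or constraints. The targets are product sets, the cost is time, and a subsystem that has reached a target can park there.

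To give an example, consider trucks that must at some instant all stand at a stop of their respective routes and then drive on to their destinations. Each truck has three routes of 60 minutes, with the stop at the beginning, in the middle and at the end, respectively. If all trucks take the same kind of route, the mission lasts 60 minutes. Otherwise it lasts at least 90 minutes. Since disturbances may close routes to individual trucks, the fleet has to reach an agreement on the way.

We prove that reaching such an agreement is tractable for two alternatives and PSPACE-hard for three. For the problem class just described, this leads to the following approximation factors, where $\varepsilon>0$ is an arbitrary constant.

| Number of phases | Polynomial time | PSPACE-hard |
|---|---|---|
| $N=1$ | $1$ | – |
| $N=2$ | $3/2$ | $3/2-\varepsilon$ |
| $N\ge 3$, fixed | $2+\varepsilon$ | $2-\varepsilon$ |

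The first row is elementary and rests on a decomposition that is essentially that of Chen et al. [4]. The other two rows are our main contribution. Both the second phase of [5] and the naive method discussed there decompose exactly in our setting. So the hardness comes precisely from the terminal cost that makes the method of [5] optimal. For two phases we also prove an exponential lower bound that needs no complexity assumption.

Several earlier lower bounds are related. Chatterjee et al. [8] give a conditional quadratic bound for sequential targets on explicitly given game graphs. PSPACE-hardness is known for products of automata with a common input [9], for restless bandits, which share a budget [10], and for games with many unordered targets [11]. Here the inputs are independent and the number of targets is fixed. Our encoding of quantified formulas is standard and resembles that in [11]. The new step reduces an agreement among arbitrarily many alternatives to one among three. It is reminiscent of Whitman's theorem that the free lattice on three generators contains all finitely generated free lattices [12], which we do not use.

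Section II fixes the terminology. Section III contains the main results. Section IV gives the examples behind the unconditional bounds and a realization by sampled integrators. Section V concludes.

## II. Preliminaries

The terminology is that of [2], [5], specialized to minimum time.

### A. Basic notation

The symbol $\mathbb Z_+$ denotes the non-negative integers, and $[a;b]$ denotes the integers from $a$ to $b$. We write $\{V\le t\}$ for a sublevel set of a function $V$. A *box* in $X_1\times\dots\times X_n$ is a product $Z=Z_1\times\dots\times Z_n$ of arbitrary subsets $Z_i\subseteq X_i$, called its *factors*.

### B. System, controller and closed loop

A *system* is a triple $(X,U,F)$, where $F(x,u)$ is a non-empty subset of $X$ for all $x\in X$ and $u\in U$. Its dynamics is $x(t+1)\in F(x(t),u(t))$. At each time a *controller*, knowing the history, stops or selects an input. Then the *disturbance*, knowing this input, selects the successor. For $Z\subseteq X$ let
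$$\operatorname{Pre}(Z)=\{x\in X\mid F(x,u)\subseteq Z\text{ for some }u\in U\}.$$
This map is monotone. Its iterate $\operatorname{Pre}^t(Z)$ is the set of initial states from which $x(t)\in Z$ can be enforced.

### C. The multi-phase problem and its solution

Let $A_1,\dots,A_N\subseteq X$. In the *$N$-phase problem*, a trajectory stopped at time $T$ has cost $T$ if there are $s_1\le\dots\le s_N=T$ with $x(s_j)\in A_j$ for all $j$. All other trajectories have infinite cost. Obstacles are modelled as absorbing states outside the targets.

The *closed-loop performance* $L(p,\mu)$ is the worst-case cost of the controller $\mu$ from the initial state $p$. The *value function* is $V(p)=\inf_\mu L(p,\mu)$. The infimum is attained, as finite costs are integers.

Let $V_j$ be the value function for the targets $A_j,\dots,A_N$, and let $V_{N+1}=0$. Then $V=V_1$, and for $t\in\mathbb Z_+$
$$\{V_j\le t\}=\bigl(A_j\cap\{V_{j+1}\le t\}\bigr)\cup\operatorname{Pre}(\{V_j\le t-1\}).\tag{1}$$
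Indeed, $V_j=V_{j+1}$ on $A_j$, and a further step is possible everywhere and necessary outside $A_j$. For $N=2$, (1) is the minimum-time case of the decomposition in [5, Th. III.1].

## III. Multi-phase reach-avoid problems on decoupled systems

The problem class is defined in Section III-A. Upper and lower bounds on the approximation factor follow in Sections III-B and III-C. The unconditional result is stated in Section III-D.

### A. Problem definition

**Definition III.1.** Let $(X_i,U_i,F_i)$, $i\in[1;n]$, be systems with at most $m$ states and $m$ inputs each. An $N$-phase problem is a *fleet problem* if
$$X=\prod_iX_i,\quad U=\prod_iU_i,\quad F(x,u)=\prod_iF_i(x_i,u_i),\quad A_j=\prod_iA_{j,i},$$
and the following *parking condition* holds: for all $i$, $j$ and $q\in A_{j,i}$ there is $u\in U_i$ with $F_i(q,u)=\{q\}$.

An algorithm receives the tables of the maps $F_i$, the sets $A_{j,i}$ and an initial state $p$. This input has size polynomial in $n$ and $m$, whereas (1) operates on up to $m^n$ states.

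We write $\operatorname{Pre}_i$ for the predecessor map of subsystem $i$. The next lemma is a discrete counterpart of decompositions in [4].

**Lemma III.1.** *For $Z_i\subseteq X_i$ and $t\in\mathbb Z_+$,*
$$\operatorname{Pre}^t\Bigl(\prod_iZ_i\Bigr)=\prod_i\operatorname{Pre}_i^t(Z_i),\tag{2}$$
$$\operatorname{Pre}^t(\{x\mid\exists i: x_i\in Z_i\})=\{x\mid\exists i: x_i\in\operatorname{Pre}^t_i(Z_i)\}.\tag{3}$$

*Proof.* It suffices to consider $t=1$. The non-empty box $F(x,u)$ lies in $\prod_iZ_i$ if and only if every factor lies in the respective $Z_i$. It lies in $\{x\mid\exists i:x_i\in Z_i\}$ if and only if some factor does, since otherwise a point outside $Z_i$ can be chosen in every factor. The inputs $u_i$ are chosen independently. ∎

Since $\operatorname{Pre}_i(\emptyset)=\emptyset$, (3) also applies to conditions on only some of the components.

**Lemma III.2.** *In a fleet problem, $\{V_N\le t\}=\operatorname{Pre}^t(A_N)$ for all $t\in\mathbb Z_+$. Moreover, $V(p)<\infty$ implies $V(p)\le Nm$.*

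*Proof.* By parking, every subset $E$ of a target satisfies $E\subseteq\operatorname{Pre}(E)$, so $\operatorname{Pre}^t(E)$ increases with $t$. The same holds in each subsystem. The first claim now follows from (1).

For the second claim, assume inductively that $\{V_{j+1}<\infty\}$ is a box on which $V_{j+1}\le(N-j)m$. Let $E=A_j\cap\{V_{j+1}<\infty\}$. By (1), $\{V_j<\infty\}=\bigcup_t\operatorname{Pre}^t(E)$. The factors in (2) are stationary from $t=m$ on. So this union is the box $\operatorname{Pre}^m(E)$, on which $V_j\le m+(N-j)m$. ∎

For $N=2$, the *hand-over sets*
$$H(t)=A_1\cap\{V_2\le t\}=A_1\cap\operatorname{Pre}^t(A_2)$$
are therefore boxes. They increase with $t$ and satisfy $H(t)\subseteq\operatorname{Pre}(H(t))$. Recursion (1) becomes
$$\{V\le t\}=H(t)\cup\operatorname{Pre}(\{V\le t-1\}).\tag{4}$$

**Definition III.2.** Let $N=2$. A *certificate* for the bound $b\in\mathbb Z_+$ at $p$ is a sequence $Z_0,\dots,Z_{b+1}\subseteq X$ with $p\in Z_0$, $Z_{b+1}=\emptyset$ and
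$$Z_t\subseteq H(b-t)\cup\operatorname{Pre}(Z_{t+1})\quad\text{for all } t\in[0;b].\tag{5}$$
Its *width* is the least $w$ such that each $Z_t$ is a union of at most $w$ boxes.

By (4) and backward induction, a certificate satisfies
$$V\le b-t\quad\text{on }Z_t.\tag{6}$$

### B. Approximate solution in polynomial time

Our first result describes all predecessors of a union of two boxes. It shows that the choice between them can always be left to a single subsystem at a time fixed in advance.

**Proposition III.1.** *Let $P,Q$ be boxes. Let $P^s=\operatorname{Pre}^s(P)$, with factors $P_i^s=\operatorname{Pre}_i^s(P_i)$, and define $Q^s$ and $Q^s_i$ likewise. Let $B(i,s)$ be the box whose $i$-th factor is $P_i^s\cup Q_i^s$ and whose other factors are $P_l^s\cap Q_l^s$. Then, for all $t\in\mathbb Z_+$,*
$$\operatorname{Pre}^t(P\cup Q)=P^t\cup Q^t\cup\bigcup_{i=1}^n\bigcup_{s=0}^{t-1}\operatorname{Pre}^{t-s}(B(i,s)).\tag{7}$$

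This proposition yields case (ii) of the following theorem.

**Theorem III.1.** *Fix $N$ and $\varepsilon>0$, and let*

*(i) $\rho=1$ if $N=1$;  (ii) $\rho=3/2$ if $N=2$;  (iii) $\rho=2+\varepsilon$ if $N\ge3$.*

*Given an $N$-phase fleet problem and $p\in X$, one can compute in polynomial time a bound $b$ and a controller $\mu$, itself evaluable in polynomial time, such that*
$$V(p)\le L(p,\mu)\le b\le\rho V(p).$$

*Proof of Proposition III.1.* The inclusion "$\supseteq$" follows from
$$B(i,s)\subseteq P^s\cup Q^s\subseteq\operatorname{Pre}^s(P\cup Q).$$

For the converse we establish two implications, valid for all $s$ and all $i\ne l$. Every point of $P\cup Q$ has its $i$-th component in $P_i$ or its $l$-th component in $Q_l$. So (3) gives
$$y\in\operatorname{Pre}^s(P\cup Q)\ \Rightarrow\ y_i\in P_i^s\ \text{ or }\ y_l\in Q_l^s.\tag{8}$$
Next we claim
$$y\in\operatorname{Pre}^{s+1}(P\cup Q)\ \Rightarrow\ y_i\in P_i^{s+1}\cup Q_i^{s+1}\ \text{ or }\ y_l\in\operatorname{Pre}_l(P_l^s\cap Q_l^s).\tag{9}$$
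Choose $u$ with $F(y,u)\subseteq\operatorname{Pre}^s(P\cup Q)$ and assume that the first alternative fails. Then $F_i(y_i,u_i)$ has a point outside $P_i^s$, so $F_l(y_l,u_l)\subseteq Q_l^s$ by (8). It also has a point outside $Q_i^s$, so $F_l(y_l,u_l)\subseteq P_l^s$ by (8) with $i$ and $l$ exchanged. This proves (9).

Now let $x\in\operatorname{Pre}^t(P\cup Q)$ lie outside $P^t\cup Q^t$. There are $i,i'$ with $x_i\notin P_i^t$ and $x_{i'}\notin Q_{i'}^t$, and (8) forces $i=i'$. Hence the condition
$$x_i\in\operatorname{Pre}_i^{t-s}(P_i^s\cup Q_i^s)$$
fails for $s=t$. It holds for $s=0$ by (3). Let $s<t$ be the largest index for which it holds.

For $l\ne i$, apply $\operatorname{Pre}^{t-s-1}$ to the inclusion expressed by (9) and use (3). This gives
$$x_i\in\operatorname{Pre}_i^{t-s-1}(P_i^{s+1}\cup Q_i^{s+1})\quad\text{or}\quad x_l\in\operatorname{Pre}_l^{t-s}(P_l^s\cap Q_l^s).$$
The first alternative contradicts the choice of $s$. So $x\in\operatorname{Pre}^{t-s}(B(i,s))$ by (2). ∎

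> **Input:** two-phase fleet problem, initial state $p$
>
> 1. **for** $T=0,\dots,2m$ **do**
> 2. &emsp; $h\gets\lfloor T/2\rfloor$, $\ P\gets H(T)$, $\ Q\gets\operatorname{Pre}^{T-h}(H(h))$
> 3. &emsp; **if** $p\in\operatorname{Pre}^h(P\cup Q)$, decided by (7), **then return** $b=T+h$
> 4. **return** $b=\infty$

*Fig. 1. Procedure achieving the factor $3/2$. The box $P$ stands for an early hand-over at time $h$, and $Q$ for a late one at time $T$.*

*Proof of Theorem III.1.* Case (i) follows from Lemma III.2 and (2).

*Case (ii).* We use the procedure in Fig. 1. By (2) and (7), it only computes polynomially many predecessor sets of single subsystems.

Firstly, we show that the test in line 3 succeeds for $T=V(p)$ if this value is finite. Induction on (4) gives
$$\{V\le t\}\subseteq\operatorname{Pre}^t(H(t)).\tag{10}$$
As $T-h-1\le h$, (4) and (10) imply $\{V\le T-h\}\subseteq P\cup Q$. For $r\in[1;h]$ we have $H(T-h+r)\subseteq P\subseteq\operatorname{Pre}^r(P)$. So a further induction on (4) yields
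$$\{V\le T-h+r\}\subseteq\operatorname{Pre}^r(P\cup Q).$$
The case $r=h$ is the claim. With Lemma III.2 it follows that $b\le\frac32V(p)$.

Secondly, assume that the test succeeds for some $T$. By (7) there are $s\in[0;h]$ and a box $B\subseteq P^s\cup Q^s$ with $p\in\operatorname{Pre}^{h-s}(B)$. Define
$$Z_t=\begin{cases}\operatorname{Pre}^{h-s-t}(B),&t<h-s,\\ P^{h-t}\cup Q^{h-t},&h-s\le t\le h,\\ \operatorname{Pre}^{T-t}(H(h)),&h<t\le T,\\ \emptyset,&t>T.\end{cases}\tag{11}$$
For $t\notin\{h,T\}$ we have $Z_t\subseteq\operatorname{Pre}(Z_{t+1})$. If $T>0$, then $Z_h=H(b-h)\cup\operatorname{Pre}(Z_{h+1})$ and $Z_T=H(b-T)$. If $T=0$, then $Z_0=H(0)$. So (11) is a certificate for $b=T+h$ of width at most two.

The controller steers to $B$, then along the boxes $P^r$ or $Q^r$ and on to the corresponding hand-over set, and finally along the boxes $\operatorname{Pre}^r(A_2)$ to $A_2$. This takes $b$ steps. By (2), each input is found subsystem by subsystem.

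*Case (iii).* A *schedule* is a vector $\sigma\in\mathbb Z_+^N$ of phase durations, and $|\sigma|$ is their sum. Subsystem $i$ *keeps* $\sigma$ along a trajectory if $x_i(\sigma_1+\dots+\sigma_j)\in A_{j,i}$ for all $j$. It *guarantees* $\sigma$ if
$$p_i\in\operatorname{Pre}_i^{\sigma_1}\bigl(A_{1,i}\cap\operatorname{Pre}_i^{\sigma_2}(A_{2,i}\cap\cdots\operatorname{Pre}_i^{\sigma_N}(A_{N,i})\cdots)\bigr).$$
In that case a local controller keeps $\sigma$. Otherwise, the disturbance of subsystem $i$ can prevent this whatever inputs are applied, because a state outside $\operatorname{Pre}_i(Z)$ has for each input a successor outside $Z$.

For $I\subseteq[1;n]$ let $v_I$ be the value of the $N$-phase problem for the subsystems in $I$ alone, with $v_\emptyset=0$. Then $v_I\le V(p)$, since a controller for these subsystems can simulate the others.

Let $q=\lceil N/\varepsilon\rceil$ and $\kappa=(q+1)^N$. The algorithm returns the minimum $b$ of $v_I+|\sigma|$ over all $I$ with $|I|<\kappa$ and all $\sigma\in[0;Nm]^N$ that every subsystem outside $I$ guarantees. Here $\min\emptyset=\infty$. Each $v_I$ is computed by (1) on at most $m^\kappa$ states, so the running time is polynomial.

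A finite bound $b$ is realized as follows. The group $I$ uses its optimal controller, and the remaining group follows $\sigma$. Whichever group completes a phase first parks until the other has completed it too. The parked steps are hidden from its controller. Each phase then lasts for the maximum of its durations in the two groups, so the total is at most $v_I+|\sigma|$.

It remains to bound $b$ when $T=V(p)$ is finite. Let
$$\Gamma=\{\lfloor lT/q\rfloor\mid l\in[0;q]\},\qquad\mathcal S=\{\sigma\in\Gamma^N\mid|\sigma|\le(1+\varepsilon)T\}.$$
Then $|\mathcal S|\le\kappa$, and every $d\in[0;T]$ can be rounded up to an element of $\Gamma$ by adding at most $T/q$. Modify an optimal controller so that it parks after each phase until the duration of that phase has been rounded in this way. Along every resulting trajectory, some schedule in $\mathcal S$ is kept by all subsystems.

Join $\sigma\in\mathcal S$ to subsystem $i$ if $i$ does not guarantee $\sigma$, and take a maximal matching in this bipartite graph. If every schedule were matched, the independent disturbances of the matched subsystems could spoil all schedules at once. This contradicts the previous paragraph.

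So some $\sigma\in\mathcal S$ is unmatched, and the set $I$ of matched subsystems satisfies $|I|<\kappa$. By maximality, all subsystems outside $I$ guarantee $\sigma$. Hence $b\le v_I+|\sigma|\le(2+\varepsilon)T$. ∎

The controller in case (ii) communicates at most one bit during operation. If $B=B(i,s)$, then subsystem $i$ announces at time $h-s$ whether its state lies in $P_i^s$.

### C. Lower bound

All subsystems below are copies of one system and differ only in their initial states. We build this system from three *lanes* and from auxiliary states.

*Lanes.* Let $K\ge1$ be an integer. For $N=2$ put
$$d_1=(1,1+2K),\quad d_2=(1+K,1+K),\quad d_3=(1+2K,1).$$
For $N\ge3$ and $j\in[1;3]$ put $d_j=(1,\dots,1)+Ke_j\in\mathbb Z^N$, where $e_j$ is the $j$-th unit vector.

Lane $j$ is a directed path starting at a state $c_j^3$. Its $l$-th *stop* lies $d_j(1)+\dots+d_j(l)$ steps from the start. The last stop is absorbing. At the other stops the input selects between staying and advancing, and elsewhere the state always advances. The $l$-th target of each subsystem consists of the three $l$-th stops, so the parking condition holds.

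Suppose that all components of $x$ are starts of lanes, and let $J$ be the set of occupied lanes. Phase $l$ takes at least $d_j(l)$ steps for every $j\in J$, and these bounds are met by parking. Thus
$$V(x)=\sum_{l=1}^N\max_{j\in J}d_j(l).\tag{12}$$

*Auxiliary states.* For a non-empty set $R$ of states, $\exists R$ is a state at which the input selects the successor from $R$. At the state $\forall R$, the disturbance selects it from $R$ regardless of the input. The state $Dq=\forall\{q\}$ delays by one step, and $D^sq$ delays by $s$ steps. No auxiliary state belongs to a target.

Given states $c_1^k,\dots,c_k^k$ with $k\ge3$, define
$$\begin{aligned}
c_j^{k+1}&=D^3\,\exists\{c_l^k\mid l\ne j\},\qquad j\in[1;k],\\
c_{k+1}^{k+1}&=D^2\,\exists\{Dc_l^k\mid l\in[1;k]\},\\
\mathit{early}^{k+1}&=\forall\{D^2c_l^k\mid l\in[1;k]\},\\
\mathit{late}^{k+1}&=D\,\forall\bigl\{\exists\{c_l^k,c_{l'}^k\}\bigm|1\le l<l'\le k\bigr\},\\
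r^{k+1}&=\exists\{\mathit{early}^{k+1},\mathit{late}^{k+1}\}.
\end{aligned}$$
From each $c_j^{k+1}$ and from $r^{k+1}$, every trajectory arrives in $\{c_1^k,\dots,c_k^k\}$ after exactly four steps. The index of arrival is determined as follows.

- From $c_j^{k+1}$ with $j\le k$, the controller picks any index except $j$ in step 4.
- From $c_{k+1}^{k+1}$, the controller picks any index, but already in step 3.
- From $r^{k+1}$, the controller picks a mode in step 1. In the early mode, the disturbance dictates the index in step 2. In the late mode, the disturbance offers two indices in step 3, and the controller picks one of them in step 4.

Fix $M\ge3$ and consider a fleet with $M-3$ *referees*, numbered $4,\dots,M$, and at least one further subsystem. A state of the fleet has *level* $k\in[3;M]$ if referee $l$ is in $D^{4(k-l)}r^l$ for each $l\in[4;k]$ and all other subsystems are in $\{c_1^k,\dots,c_k^k\}$. These other subsystems are called *voters*. The state is *unanimous* if all voters are in the same state, and *split* otherwise.

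Four steps always lead from level $k+1$ to level $k$, and referee $k+1$ thereby becomes a voter.

**Proposition III.2.** *Let $k\in[3;M-1]$. From a unanimous state of level $k+1$, the controller can enforce a unanimous state of level $k$. From a split state of level $k+1$, the disturbance can enforce a split state of level $k$.*

From this we obtain the central result of this work.

**Theorem III.2.** *Fix $N\ge2$ and $0<\varepsilon\le1/2$. Let $\rho=3/2$ if $N=2$ and $\rho=2$ otherwise. On $N$-phase fleet problems with identical subsystems and $V(p)<\infty$, each of the following tasks is PSPACE-hard:*

*(i) to compute a number $b$ with $V(p)\le b\le(\rho-\varepsilon)V(p)$;*

*(ii) to compute the first input of some controller $\mu$ with $L(p,\mu)\le(\rho-\varepsilon)V(p)$.*

*Proof of Proposition III.2.* Below, "the referee" is referee $k+1$.

If all voters are in $c_{k+1}^{k+1}$, the controller picks the early mode. It learns the referee's index in step 2 and gives it to all voters in step 3.

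If all voters are in $c_j^{k+1}$ with $j\le k$, it picks the late mode. One of the two offered indices differs from $j$. The controller gives it to the referee and to all voters in step 4.

Now let two voters be in $c_j^{k+1}$ and $c_{j'}^{k+1}$ with $j<j'$. Then $j\le k$, and the first voter cannot arrive at index $j$. There are three cases.

1. The mode is early. The disturbance dictates $j$, so the referee disagrees with the first voter.
2. The mode is late and $j'\le k$. The disturbance offers $j$ and $j'$. Either choice disagrees with one of the two voters.
3. The mode is late and $j'=k+1$. The input of step 3 fixes the index of the second voter. The disturbance, which knows this input, offers two other indices. These exist because $k\ge3$. The referee then disagrees with the second voter. ∎

*Proof of Theorem III.2.* It is PSPACE-complete to decide whether a closed quantified Boolean formula is true [13]. We use the normal form
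$$\mathsf Q_1z_1\cdots\mathsf Q_\nu z_\nu:\ C_1\vee\dots\vee C_M,\qquad\mathsf Q_i\in\{\exists,\forall\},\tag{13}$$
where each *term* $C_j$ is a satisfiable conjunction of literals, every variable occurs, no literal occurs in all terms, and $M\ge3$.

Any prenex formula can be brought into this form in polynomial time. Introduce innermost universal variables for the gates of its matrix, and state that some gate is inconsistent or the output is true. Delete unsatisfiable terms and unused variables. Finally, add three innermost universal variables, each forming a term of its own.

For $\beta\in\{0,1\}$, let $J(i,\beta)$ be the set of those $j$ for which $z_i=\beta$ falsifies no literal of $C_j$. By the normal form, $J(i,0)$ and $J(i,1)$ are non-empty and distinct. An assignment $(\beta_i)$ satisfies $C_j$ if and only if $j\in\bigcap_iJ(i,\beta_i)$.

The fleet consists of the $M-3$ referees and one subsystem per variable. Referee $l$ starts in $D^{\nu+1+4(M-l)}r^l$. The subsystem of $z_i$ starts in
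$$D^{i-1}\,\mathsf Q_i\Bigl\{D^{\nu-i}\,\exists\{c_j^M\mid j\in J(i,\beta)\}\Bigm|\beta\in\{0,1\}\Bigr\}.$$
In step $i\le\nu$, the value of $z_i$ is chosen by the controller or by the disturbance, according to $\mathsf Q_i$, and is visible afterwards. At time $\nu+1$ the state has level $M$.

If (13) is true, the controller can enforce an assignment that satisfies some $C_j$ and then send all voters to $c_j^M$. If (13) is false, the disturbance can enforce an assignment that satisfies no term, so the state at time $\nu+1$ is split.

By Proposition III.2, the respective player can preserve unanimity or the split down to level 3. This level is reached at time $t_0=\nu+1+4(M-3)$, and no target has been visited until then. By (12), $V(p)=T_{\rm u}$ if (13) is true, and $T_{\rm u}+K\le V(p)<\infty$ otherwise, where
$$T_{\rm u}=\begin{cases}t_0+2+2K,&N=2,\\ t_0+N+K,&N\ge3.\end{cases}$$
Choose $K=\lceil(t_0+N)/\varepsilon\rceil$. In both cases
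$$\frac{T_{\rm u}+K}{T_{\rm u}}=\rho-\frac{(\rho-1)(t_0+N)}{T_{\rm u}}>\rho-\varepsilon.\tag{14}$$
Hence the number $b$ in (i) satisfies $b<T_{\rm u}+K$ if and only if (13) is true.

Equal subexpressions denote the same state. So the system has $O(M^3+\nu^2+\nu M+K+N)$ states and is constructed in polynomial time. This proves (i).

For (ii), let $\psi$ be any closed formula. Bring the true formula
$$\exists z_1:\ (z_1\wedge\psi)\vee(\neg z_1\wedge\neg\psi)$$
into the form (13), keeping $z_1$ outermost. Then $V(p)=T_{\rm u}$, and the first input determines $z_1$. If $z_1$ is not set to the truth value of $\psi$, the remaining formula is false and the disturbance can enforce a cost of at least $T_{\rm u}+K$. By (14), the first input in (ii) therefore decides $\psi$. ∎

**Remark.** The parking condition in Theorem III.1(ii) cannot be weakened to the invariance $A_j\subseteq\operatorname{Pre}(A_j)$ unless P = PSPACE. Take $d_j=(j,1)$ above. Instead of staying at a first stop, let the subsystem move to a new absorbing state, which is added to the first target. Both targets are then invariant. If lanes $j<j'$ are occupied, a subsystem on lane $j$ must leave the first target before those on lane $j'$ arrive, or else stay there forever. So $V(p)$ is finite if and only if (13) is true.

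### D. Size of certificates

The synthesis scheme in [5, Sec. III-C] covers $X$ by finitely many cells. It over-approximates transitions and costs, under-approximates the targets, and reports the bound $\sup\{V'(\Omega)\mid p\in\Omega\}$, where $V'$ is the abstract value function.

Suppose that this bound is less than $b+1$, and let $Z_t$ be the union of the cells $\Omega$ with $V'(\Omega)<b+1-t$. If such a cell lies in $A_1$, then $V_2\le V'(\Omega)$ on it, so it lies in $H(b-t)$. Otherwise some input maps it into $Z_{t+1}$. Thus an abstraction with $w$ box-shaped cells yields a certificate of width at most $w$.

Certificates are more general than such abstractions. Their boxes may depend on time, and the input may vary inside a box. Even so, their quality does not improve between width two and exponential width in the worst case.

**Theorem III.3.** *Consider two-phase fleet problems with $V(p)<\infty$, and let $0<\varepsilon\le1/2$.*

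*(i) There is always a certificate of width one for the bound $2V(p)$, and one of width at most two for a bound $b\le\frac32V(p)$.*

*(ii) There is a problem with two subsystems in which no certificate of width one has $b\le(2-\varepsilon)V(p)$.*

*(iii) For every integer $\lambda\ge1$ there is a problem with $5\lambda-2$ identical subsystems, of size polynomial in $\lambda$ and $1/\varepsilon$, in which every certificate with $b\le(\frac32-\varepsilon)V(p)$ has width at least $2^\lambda$.*

*Proof.* Let $T=V(p)$. By (10), the sets $Z_t=\operatorname{Pre}^{T-t}(H(T))$ for $t\le T$ and $Z_t=\emptyset$ for $t>T$ certify the bound $2T$. Together with (11) this proves (i). Parts (ii) and (iii) are proved in Sections IV-A and IV-B. ∎

## IV. Examples

The first two examples use the following consequence of (5). As long as $A_1$ has not been visited, a controller can keep $x(t)\in Z_t$ against every disturbance.

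### A. One truck follows another

*1) Control problem.* Take the lanes for $N=2$ and two subsystems starting in
$$p_1=\forall\{Dc_1^3,Dc_3^3\},\qquad p_2=D\,\exists\{c_1^3,c_3^3\}.$$
The disturbance selects the lane of the first truck, and the second truck can follow. So $V(p)=2K+4$.

*2) Size of certificates.* By (12), $V=4K+2$ at $(c_1^3,c_3^3)$ and at $(c_3^3,c_1^3)$. If $b<4K+4$, then (6) excludes both states from $Z_2$. Since the disturbance may select either lane, $Z_2$ contains $(c_1^3,c_1^3)$ and $(c_3^3,c_3^3)$. Hence $Z_2$ is not a box. As $(4K+4)/(2K+4)\to2$ for $K\to\infty$, Theorem III.3(ii) follows.

### B. Many trucks follow many others

*1) Control problem.* Apply the construction in the proof of Theorem III.2, with $N=2$, to the formula
$$\forall z_1\dots z_\lambda\ \exists y_1\dots y_\lambda\ \forall w_1\dots w_\lambda:\quad\Bigl(\bigwedge_i\neg w_i\Bigr)\vee\bigvee_i(w_i\wedge z_i\wedge y_i)\vee\bigvee_i(w_i\wedge\neg z_i\wedge\neg y_i).$$
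It has the form (13) with $\nu=3\lambda$ and $M=2\lambda+1$, so $n=5\lambda-2$. Once $z$ and $y$ are fixed, the remaining formula is true if and only if $z=y$. In particular, $V(p)=T_{\rm u}$.

*2) Size of certificates.* Let $x(z,y)$ be the state at time $2\lambda$ after the choices $z,y\in\{0,1\}^\lambda$. Each of its components depends on at most one of these bits. If $z\ne y$, then $V(x(z,y))\ge T_{\rm u}+K-2\lambda$.

Consider a certificate with $b\le(\frac32-\varepsilon)V(p)$. Then $b<T_{\rm u}+K$ by (14). So (6) implies $x(z,y)\notin Z_{2\lambda}$ whenever $z\ne y$. Since the disturbance may select any $z$, all $2^\lambda$ states $x(z,z)$ lie in $Z_{2\lambda}$.

A box containing $x(z,z)$ and $x(z',z')$ also contains $x(z,z')$. Therefore each box inside $Z_{2\lambda}$ contains at most one of the states $x(z,z)$. This proves Theorem III.3(iii).

### C. Sampled integrators

*1) Control problem.* The lower bounds do not depend on the plant being finite. Consider $\dot\xi\in u+[-1,1]^n$ with sampling time $1$, that is,
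$$x(t+1)\in x(t)+u(t)+[-1,1]^n.$$
Let $(Y,U_0,F_0)$ be the common subsystem in any of the constructions above. List its successor sets $F_0(q,a)$ and the singletons in $Y$ as $R_1,R_2,\dots$. Choose a piecewise constant map $\varphi\colon\mathbb R\to Y$, with polynomially many pieces, such that for every index $r$ in the list
$$\varphi\bigl([4r-\tfrac12,4r+\tfrac12]\bigr)=\varphi\bigl([4r-\tfrac32,4r+\tfrac32]\bigr)=R_r.$$

Call $u_i$ *admissible* at $x_i$ if $|x_i+u_i-4r|\le\frac12$ for some $r$ such that $R_r=F_0(\varphi(x_i),a)$ for some $a\in U_0$. As in [5], this hard constraint is imposed through the running cost, which is $1$ if all $u_i$ are admissible and $\infty$ otherwise. The targets are $\varphi^{-1}(A_j)$, where $\varphi$ acts componentwise.

*2) Transfer of the bounds.* An admissible input with index $r$ satisfies $\varphi(x_i+u_i+[-1,1])=R_r$. Hence the predecessor map $\widetilde{\operatorname{Pre}}$ of the integrators, taken over admissible inputs, satisfies
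$$\widetilde{\operatorname{Pre}}(\varphi^{-1}(Z))=\varphi^{-1}(\operatorname{Pre}(Z))\quad\text{for all }Z\subseteq Y^n.$$
By (1), the value function of the integrators is $V\circ\varphi$. Moreover, $\varphi$ maps boxes to boxes and certificates to certificates. So Theorem III.2 and Theorem III.3(ii),(iii) also hold for these constrained integrators.

## V. Conclusions and Outlook

The two-phase principle of Weber and Knoll cannot be combined with an efficient decomposition of the plant without loss, unless P = PSPACE. For minimum-time problems on decoupled finite systems with parking, the best polynomial-time constant is then exactly $3/2$. One communicated bit attains it. For any fixed larger number of phases the threshold is $2$.

Several questions remain open. We do not know whether the factor $2$ itself is attained for $N\ge3$. The exponent of the running time in Theorem III.1(iii) depends on $N$, so the case where $N$ is part of the input is not settled. Finally, our hard instances use irregular transition structures or constraints. It would be of interest to identify vehicle models for which the factor $3/2$ can be beaten.
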